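# Integer Dimensions and Sphere Gases from Independent Conformal Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which scalar conformal fields in $D\ge 2$ dimensions a neural network can produce when its conformal input layer is actually sampled. The layer consists of independent neurons, forming a Poisson process with Lorentz-invariant intensity, and the output may be any Lorentz-covariant function of them with finite variance. A non-zero field of dimension $\Delta$ exists if and only if $\Delta$ is a non-negative integer other than $D/2$. For $0<\Delta<D$ the field is a polynomial of degree at most $\min(\Delta,D-\Delta)$ in the neurons, whatever the depth of the network. For $\Delta=1$ and $D\ge3$ it is a mixture of gases of weighted round spheres, whose correlators we compute exactly. If its fourth moments are finite, its four-point function must contain the term $z\bar z/|z-\bar z|$ found by Halverson, Naskar and Tian, and it violates reflection positivity. In $D=3,4$ these are the only such fields with $0<\Delta<D/2$.

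## 1 Introduction

The first data of a conformal field theory are its scaling dimensions, and at interacting fixed points they are typically not integers. Halverson, Naskar and Tian [1] gave a construction of conformal fields in which the dimension appears to be freely adjustable. Their input layer consists of neurons $(\Theta_i\cdot X)^{-\Delta_0}$, with $X$ on the null cone of $\mathbb R^{D+1,1}$, and any homogeneous network may be appended to it. A Lorentz transformation of $X$ is absorbed into the $\Theta_i$, so a Lorentz-invariant density $P(\Theta)$ gives conformally invariant correlators.

Such a density cannot be a probability distribution. A boost rescales a light-cone component of $\Theta$, and the only probability law on $\mathbb R$ invariant under rescaling is the point mass at zero. The correlators of [1] are instead defined by Wick rotation or dimensional regularization. One example, called $\mathcal{IBP}$ there, has $\Delta=1$ and
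$$g(z,\bar z)=\frac{z\bar z}{|z-\bar z|}. \tag{1}$$
The singularity at $z=\bar z$ was left uninterpreted and suspected to be accidental.

An infinite positive measure can still be sampled, provided the width is infinite. Draw $N$ independent neurons from a region of parameter space of measure $N$, and let the region grow. The limit is a Poisson process, whose law is an exactly Lorentz-invariant probability distribution. We ask: *which conformal fields can a network compute from such a layer?* We require three properties, made precise in Section 2.

1. **Independence.** The input neurons form a Poisson process with Lorentz-invariant intensity.
2. **Covariance.** Transforming the input neurons transforms the output.
3. **Finite variance.** The smeared output has a two-point function.

Depth, activations and pooling are unrestricted. For scalar fields we find the following.

- **Integer dimensions.** The possible dimensions are exactly the non-negative integers other than $D/2$. In particular, no such network has the dimension of the 2D or 3D Ising spin field.
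- **Bounded degree.** For $0<\Delta<D$, the output is a polynomial of degree at most $\min(\Delta,D-\Delta)$ in the neurons.
- **Rigidity at $\Delta=1$.** For $D\ge3$, the output is the area density of a gas of weighted spheres, once the parameters of later layers are fixed. Whenever its four-point function exists, the connected part is a positive multiple of (1), and the field is not reflection positive.

Thus (1) is not an accident. In $D=3,4$ it appears in every non-zero field with these three properties, finite fourth moments and $0<\Delta<D/2$.

The construction of [1] has been extended to defects and spin, and its operator algebra has been studied [2]. Obstructions for networks of finite width were found in [3]. Our obstruction holds at infinite width and already constrains the two-point function.

We borrow three ideas. Spectral obstructions to writing a random field as a covariant function of independent variables go back at least to Lyons and Nazarov [4]. Lemma 1 below is classical harmonic analysis on hyperboloids [5], and the same integers occur in the theory of automorphic forms [6]. Finally, our sphere gas is the boundary of the Poisson hyperplane process in hyperbolic space. Its non-Gaussian fluctuations were discovered in [7], and the limit variable identified by Kabluchko, Rosen and Thäle [8] is a single smearing of our field, with unit weights. To our knowledge the classification of conformal fields and the identification with (1) are new.

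*What Is Being Ruled Out?* Covariance is a condition on the architecture, and is the mechanism by which [1] obtains conformal symmetry. It is stronger than invariance of the output law. Without it, essentially any law on field configurations has a neural network description [9]. Our results concern networks that inherit their symmetry from the input layer.

Section 2 sets up the framework. Section 3 determines the allowed dimensions and bounds the degree. Section 4 solves the case $\Delta=1$, and Section 5 discusses the hypotheses. Two computations are deferred to the appendices.

## 2 Essential Techniques

### 2.1 Independent Layers

We use the mostly-plus metric and write $G=SO_0(D+1,1)$, with $D\ge2$. A *source* is a smooth real function $J$ on the forward null cone, homogeneous of degree $\Delta-D$, and $(\Lambda J)(X)=J(\Lambda^{-1}X)$. A field $\Phi$ of degree $-\Delta$ has the invariant pairing
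$$\Phi(J)=\int_{S^D}d\omega\,(\Phi J)(1,\omega)=\int_{\mathbb R^D} d^Dx\,(\Phi J)(X(x)),\qquad X(x)=\Big(\tfrac{1+x^2}{2},\,x,\,\tfrac{1-x^2}{2}\Big).$$

A neuron has parameters $\theta=(\Theta_1,\dots,\Theta_k,w)$. The $\Theta_a$ are Lorentz vectors. The mark $w$ lies in a standard Borel space and does not transform; it may contain all the neuron's outgoing weights.

An *independent layer* is a Poisson process $\Pi$ of neurons whose intensity $P$ is any $\sigma$-finite $G$-invariant measure. The parameters $\xi$ of later layers are independent of $\Pi$ and do not transform. Neurons whose vectors all vanish are absorbed into $\xi$.

Let $\mathcal H$ be the space of square-integrable functions of $(\Pi,\xi)$, with the unitary action $(U_\Lambda F)(\Pi,\xi)=F(\Lambda^{-1}\Pi,\xi)$.

**Definition.** A field of dimension $\Delta\in\mathbb R$ *computed from the layer* is a continuous linear map $J\mapsto\varphi(J)\in\mathcal H$ with
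$$\varphi(\Lambda J)=U_\Lambda\,\varphi(J).$$

This includes every finite-variance network of the products $\Theta_a\cdot X$ that is homogeneous in $X$ and symmetric in the marked neurons. It also includes mean-square limits of such networks.

We use the chaos expansion [10, Ch. 18]. Every $F\in\mathcal H$ is uniquely
$$F=\sum_{q\ge0}I_q(h_q),\qquad \langle F^2\rangle=\sum_q q!\,\|h_q\|^2. \tag{2}$$
Here $h_q(\theta_1,\dots,\theta_q;\xi)$ is symmetric and square integrable against $P^{\otimes q}$ and the law of $\xi$. The term $I_q(h_q)$ is its compensated sum over $q$-tuples of distinct neurons. The expansion commutes with $G$. We say that $F$ has *degree at most $n$* if $h_q=0$ for $q>n$.

### 2.2 The Bulk Field

Let $\mathbb H=\{p^2=-1,\ p^0>0\}$, with base point $o=(1,0)$ and stabilizer $K=SO(D+1)$. In any unitary representation, a $K$-invariant vector $F$ defines a function $\Lambda o\mapsto U_\Lambda F$ on $\mathbb H$. We normalize the quadratic Casimir $\mathcal C$ to act on this function as $-\nabla^2$. It is self-adjoint and non-negative on $K$-invariant vectors.

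Define
$$J_p(X)=(-p\cdot X)^{\Delta-D},\qquad \psi(p)=\varphi(J_p).$$
Since $\Lambda J_p=J_{\Lambda p}$ and $-\nabla_p^2J_p=\Delta(D-\Delta)J_p$, the vector $\psi(o)$ is $K$-invariant and
$$\mathcal C\,\psi(o)=\Delta(D-\Delta)\,\psi(o). \tag{3}$$

Unless $\Delta\in\{D,D+1,\dots\}$, the $J_p$ span a dense space of sources. Indeed, for $p\propto(1,v)$ we have $J_p\propto(1-v\cdot\omega)^{\Delta-D}$, and its derivatives at $v=0$ give all monomials in $\omega$. In this case $\psi(o)$ determines $\varphi$.

## 3 Integer Dimensions from Independent Neurons

### 3.1 The Spectrum of a Layer

For a tuple of Lorentz vectors, let $E$ be their span and $H\subset G$ their common stabilizer. There are three cases.

- If $E$ is spacelike of dimension $c\ge0$, then $H\cong SO_0(D+1-c,1)$.
- If $E$ contains a timelike vector, then $H$ is compact.
- Otherwise $E$ is degenerate. Placing its null direction at infinity in $\mathbb R^D$ gives $H=SO(j)\ltimes\mathbb R^j$, where $\mathbb R^j$ is a group of translations.

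In the last two cases $L^2(G/H)$ embeds in $L^2(G/\mathbb R^j)$, with $j=0$ in the compact case. The following is proved in Appendix A.

**Lemma 1.** *On the $K$-invariant vectors of $L^2(G/H)$, the spectral measure of $\mathcal C$ is carried by:*

(a) *the open half-line $(D^2/4,\infty)$, if $H=\mathbb R^j$ with $0\le j\le D$;*

(b) *this half-line together with the points $n(D-n)$, for integers $c\le n<D/2$, if $H=SO_0(D+1-c,1)$ with $1\le c\le D+1$.*

*For $c=1$ and $D\ge3$, identify $G/H$ with the unit spacelike vectors $e$. The eigenspace with $n=1$ is spanned by $\big(1+(o\cdot e)^2\big)^{-(D-1)/2}$.*

For $c=0$ we have $H=G$ and $\mathcal C=0$.

A $q$-tuple of neurons is again a tuple of vectors together with parameters that do not transform. Its orbits are locally closed, so the invariant measure in (2) disintegrates into invariant measures on orbits [11]. The space of kernels $h_q$ is therefore contained in a direct integral of spaces $L^2(G/H)$. Applying Lemma 1 in each fiber gives a statement about all functions of the layer at once.

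**Proposition 2.** *On the $K$-invariant vectors of $\mathcal H$, the spectral measure of $\mathcal C$ is carried by*
$$\{n(D-n):\ n\in\mathbb Z,\ 0\le n<D/2\}\ \cup\ (D^2/4,\infty).$$
*If $F$ is a $K$-invariant eigenvector with $0<n<D/2$, then each of its kernels $h_q$ vanishes almost everywhere outside the set where the vectors of $\theta_1,\dots,\theta_q$ span a spacelike subspace of dimension $1\le c\le n$.*

### 3.2 The Allowed Dimensions

**Theorem 1.** *A non-zero field of dimension $\Delta$ can be computed from some independent layer if and only if*
$$\Delta\in\{0,1,2,\dots\}\setminus\{D/2\}.$$
*For each positive $\Delta$ in this set there is a non-Gaussian single-layer example with all moments finite.*

*Proof.* Suppose $\varphi\ne0$ and $\Delta$ is not in the set. Then $\Delta\notin\{D,D+1,\dots\}$, so $\psi(o)\neq0$. By (3) it is an eigenvector with eigenvalue $\Delta(D-\Delta)\le D^2/4$. Proposition 2 forces $\Delta=n$ or $\Delta=D-n$ for an integer $0\le n<D/2$, a contradiction.

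Conversely, $\Delta=0$ is realized by a constant. For positive $\Delta$, give each neuron a uniform sign $w=\pm1$ and one unit spacelike vector, with
$$\Theta=(\sinh t,\ \hat n\cosh t),\qquad d\Theta:=2\delta(\Theta^2-1)\,d^{D+2}\Theta=\cosh^Dt\,dt\,d\hat n. \tag{4}$$
Take $\Phi_\Theta(X)=\sigma(\Theta\cdot X)$, with the activation
$$\sigma(s)=\begin{cases}\partial_s^{\Delta-1}\,\delta(s), & \Delta<D/2\ \text{ or }\ D\text{ even},\\[2pt] \partial_s^{\Delta-1}\,\mathrm{PV}\frac1s, & \Delta>D/2\ \text{ and }\ D\text{ odd}.\end{cases}$$
It is homogeneous of degree $-\Delta$. The differential of $\Theta\cdot X$ on $S^D$ does not vanish on its zero set, so $\Phi_\Theta$ is a well-defined, non-zero, covariant distribution. Appendix B shows that
$$|\Phi_\Theta(J)|\le \|J\|\,(\cosh t)^{-\max(\Delta,\,D-\Delta)} \tag{5}$$
for a continuous norm $\|\cdot\|$ on sources.

The exponent $\max(\Delta,D-\Delta)$ exceeds $D/2$, so $\Phi_\Theta(J)$ is bounded and square integrable against (4). Hence
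$$\varphi(J)=I_1\big(w\,\Phi_\Theta(J)\big)=\sum_i w_i\,\Phi_{\Theta_i}(J)$$
converges in mean square and defines a field. Its odd cumulants vanish, and its even cumulants are $\int d\Theta\,\Phi_\Theta(J)^{n}<\infty$. The fourth is not identically zero, so the field is non-Gaussian. $\square$

These examples are limits of ordinary finite networks. Choose $T_N$ so that $\{|t|\le T_N\}$ has measure $N$, and draw $N$ neurons independently from it. Their sum $\varphi_N$ satisfies
$$\langle e^{i\varphi_N(J)}\rangle=\Big(1+\frac1N\int_{|t|\le T_N}\!\! d\Theta\,\big(\cos\Phi_\Theta(J)-1\big)\Big)^N\longrightarrow\ \langle e^{i\varphi(J)}\rangle .$$
No factor $1/\sqrt N$ is needed, because the neurons added at large $|t|$ are weak.

### 3.3 Deep Networks Are Polynomials

**Theorem 2.** *Let $\varphi\neq0$ be computed from an independent layer, with $0<\Delta<D$. Then every $\varphi(J)$ has degree at most $n=\min(\Delta,D-\Delta)$, and its $q=0$ term vanishes.*

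*Proof.* Let $V$ be a proper subspace of $\mathbb R^{D+1,1}$ and let $\Theta\ne0$. The vector representation is irreducible, so $\{\Lambda:\Lambda\Theta\in V\}$ is a proper analytic subset of $G$ and has Haar measure zero. By Fubini's theorem and invariance, the neurons whose vectors all lie in $V$ form a $P$-null set.

Adding neurons one at a time, the vectors of almost every $q$-tuple therefore span at least $\min(q,D+2)$ dimensions. By Proposition 2, the kernels of $\psi(o)$ vanish unless $1\le q\le n$. The same holds for its translates $\psi(p)$, and then for every $\varphi(J)$ by density. $\square$

### 3.4 The Gaussian Limit and Approximations

At infinite density, the centered and rescaled layer becomes Gaussian white noise with intensity $P$. White noise has the same expansion (2). Theorems 1 and 2 therefore hold for it as well, except that the examples are now Gaussian. In particular, for $D\ge3$ the free boson, with $\Delta=D/2-1$, can be computed from a Gaussian layer exactly when $D$ is even.

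Covariant approximation does not evade the obstruction either.

**Corollary 3.** *Let $F_N$ be $K$-invariant square-integrable functions of independent layers, which may vary with $N$, and put $\psi_N(\Lambda o)=U_\Lambda F_N$. Suppose that $\langle\psi_N(p)\psi_N(p')\rangle$ converges pointwise to the bulk two-point function of a non-zero conformal field with $0<\Delta<D/2$. Then $\Delta$ is an integer.*

*Proof.* Let $\Omega_s(d)$ be the radial eigenfunction on $\mathbb H$ with eigenvalue $s(D-s)$ and $\Omega_s(0)=1$. We use three standard facts [12, Ch. IV]:

- $\Omega_s(d)\sim c_se^{-sd}$ with $c_s>0$, for $0\le s<D/2$;
- $\Omega_{D/2}(d)=O\big((1+d)e^{-Dd/2}\big)$;
- $|\Omega_{D/2+i\kappa}|\le\Omega_{D/2}$ for real $\kappa$.

The limiting two-point function is a radial eigenfunction, so we may normalize it to be $\Omega_\Delta$. By Proposition 2, the approximating one is $\sum_{0\le n<D/2}a_{n,N}\Omega_n$ plus a remainder bounded by $\langle F_N^2\rangle\,\Omega_{D/2}$, with $0\le a_{n,N}\le\langle F_N^2\rangle$. Passing to a subsequence gives $\Omega_\Delta=\sum_n a_n\Omega_n+O(\Omega_{D/2})$. Comparing decay rates, some $a_n$ is non-zero and $\Delta$ is the least such $n$. $\square$

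## 4 The Sphere Gas

Let $D\ge3$ and $\Delta=1$. By Theorem 1, this is the only possibility with $0<\Delta<D/2$ when $D=3$ or $4$.

Almost every unit spacelike vector corresponds to a center $b$, a radius $R$ and an orientation:
$$\Theta\cdot X(x)=\pm\frac{|x-b|^2-R^2}{2R},\qquad d\Theta\propto \frac{d^Db\,dR}{R^{D+1}}.$$
The gradient of $\Theta\cdot X$ on this sphere $S_\Theta$ is a unit normal, so $\delta(\Theta\cdot X)$ is its area measure.

Let $\nu$ be a measure on $\mathbb R\setminus\{0\}$ with $\int w^2d\nu<\infty$. The *sphere gas* with weights $\nu$ is the compensated sum
$$\varphi(J)=\sum_i w_i\int_{S_{\Theta_i}}J\,dA\ -\ \text{mean}, \tag{6}$$
over a Poisson process of intensity $d\Theta\,\nu(dw)$. It converges in mean square by (5). We write $m_n=\int w^nd\nu$ when the integral converges absolutely.

**Theorem 3.** *Let $D\ge3$, and let $\varphi\ne0$ be a field of dimension $1$ computed from an independent Poisson layer.*

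(a) *Conditionally on $\xi$, the field is a sphere gas, with weights $\nu$ that may depend on $\xi$.*

(b) *If $m_n$ exists and $2\le n\le D+1$, the connected correlator of the sphere gas is*
$$G_c^{(n)}(X_1,\dots,X_n)=\frac{m_n\,|S^{D+1-n}|}{\sqrt{|\det (X_i\cdot X_j)|}}, \tag{7}$$
*with no contact terms. For $n\ge D+2$ it is $m_n$ times a positive measure carried by configurations on a common sphere or hyperplane.*

(c) *If $\varphi$ has finite fourth moments, then after normalizing its two-point function,*
$$g=A\Big(1+u+\frac uv\Big)+B\,\frac{z\bar z}{|z-\bar z|},\qquad A\ge1,\quad B>0. \tag{8}$$
*This four-point function is not reflection positive.*

Here $G^{(4)}=g/(x_{12}^2x_{34}^2)$, $u=z\bar z$ and $v=(1-z)(1-\bar z)$. We prove the three parts in turn.

### 4.1 Uniqueness

By Theorem 2, $\psi(o)=I_1(h)$. By Proposition 2, $h$ is supported on neurons whose vectors span a spacelike line. For such a neuron let $e(\theta)$ be its first non-zero vector, normalized to unit length.

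In the coordinates (4), the smearing of $\delta(e\cdot X)$ against $J_o$ is
$$\int_{S^D}d\omega\,\delta(e\cdot X)=|S^{D-1}|(\cosh t)^{1-D}=|S^{D-1}|\big(1+(o\cdot e)^2\big)^{-(D-1)/2}.$$
This is the unique eigenfunction in Lemma 1. Hence $h$ equals it times a $G$-invariant function $a(\theta;\xi)$. By covariance,
$$\varphi(J)=I_1\Big(a\int_{S^D}d\omega\,J\,\delta(e\cdot X)\Big)$$
for all $J=J_p$. The kernel on the right is bounded by $|h|\sup_{S^D}|J|$, so both sides are continuous in $J$. The identity therefore holds for every source.

Fix $\xi$, and push $P$ forward from the set where $a\ne0$ by $\theta\mapsto(e,a)$. The image is invariant, and $a^2(\cosh t)^{2-2D}$ is integrable against it. Since $G$ acts transitively on the vectors $e$, the image is a product $d\Theta\,\nu(dw)$ with $m_2<\infty$. The image of a Poisson process is Poisson, which proves (a).

### 4.2 Exact Correlators

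The cumulants of the Poisson sum (6) are
$$G^{(n)}_c=m_n\int 2\delta(\Theta^2-1)\,d^{D+2}\Theta\ \prod_{i=1}^n\delta(\Theta\cdot X_i).$$
This measure is carried by points on a common sphere or hyperplane, which gives the claim for $n\ge D+2$.

For $n\le D+1$, almost all $n$-tuples on $S_\Theta$ are linearly independent, since $S_\Theta$ spans the $(D+1)$-dimensional space $\Theta^\perp$. Dependent tuples, including coincident points, therefore carry no mass.

On independent tuples we apply the coarea formula. The span of the $X_i$ contains the timelike vector $X_1+X_2$, so its orthogonal complement is Euclidean, of dimension $D+2-n$. Integrating $\Theta$ along the span gives the Jacobian $|\det(X_i\cdot X_j)|^{-1/2}$. The remaining integral is the volume of the unit sphere in the complement. This proves (7), which is a Lorentzian form of the Blaschke–Petkantschin formula [13].

Using $X_i\cdot X_j=-x_{ij}^2/2$, the two-point function is $2m_2|S^{D-1}|/x_{12}^2$. For four points,
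$$\det(X_i\cdot X_j)=\tfrac1{16}(x_{13}^2x_{24}^2)^2\,(u^2+v^2+1-2uv-2u-2v)=\tfrac1{16}(x_{13}^2x_{24}^2)^2(z-\bar z)^2 .$$
Finite fourth moments mean that $\langle m_2^2\rangle$ and $\langle m_4\rangle$ are finite, where we average over $\xi$. We obtain (8) with
$$A=\frac{\langle m_2^2\rangle}{\langle m_2\rangle^2},\qquad B=\frac{|S^{D-3}|}{|S^{D-1}|^2}\,\frac{\langle m_4\rangle}{\langle m_2\rangle^2}.$$

This interprets the singularity of (1). The connected correlator is the density of spheres through four given points. The condition $z=\bar z$ says that the points lie on a circle, and then every sphere through three of them also contains the fourth.

### 4.3 Failure of Unitarity

The idea is to extract a spin-two operator of dimension one from $\varphi\times\varphi$. Let $\vartheta$ be the reflection $x^1\mapsto-x^1$, and set
$$\eta(a)=(a^1+ia^2)^2,\qquad \chi(a)=\chi_0(|a|)\,\eta(a),$$
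where $\chi_0\ge0$ is a non-zero smooth bump supported in $(0,\infty)$. For a complex test function $f$ supported in $x^1>0$, define
$$F_\epsilon=\epsilon\int d^Dx\,d^Da\ f(x)\,\chi(a)\,\varphi(x)\,\varphi(x+\epsilon a).$$
Reflection positivity would give $\langle\overline{F_\epsilon^\vartheta}\,F_\epsilon\rangle\ge0$ for small $\epsilon$, where $F_\epsilon^\vartheta$ has $\varphi$ replaced by $\varphi\circ\vartheta$.

Consider first the disconnected terms. Pairing the two fields within each factor gives zero, because $\int\chi(a)\,d^Da/a^2=0$. The other two pairings are $O(\epsilon^2)$.

In the connected term all four points lie on one sphere $S$. For $x\in S$ with unit normal $\hat n$, the integral over $a$ becomes
$$\epsilon^{1-D}\int_S\chi\Big(\frac{x'-x}{\epsilon}\Big)dA(x')\ \longrightarrow\ \int_{\hat n^\perp}\chi=-C\,\eta(\hat n),\qquad C>0 .$$
Dominated convergence applies for two reasons. The area of a sphere inside a ball of radius $r$ is at most $|S^{D-1}|r^{D-1}$. Also, the spheres meeting two disjoint compact sets have bounded $|t|$, and hence finite measure.

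By the computation of Section 4.2 with $n=2$, the spheres through $x$ and $\vartheta y$ have total density proportional to $|x-\vartheta y|^{-2}$, and their normal $\hat n$ at $x$ is uniformly distributed. The normal at $\vartheta y$ is $I\hat n$, where $I$ reflects the direction $x-\vartheta y$. The limit of $\langle\overline{F_\epsilon^\vartheta}F_\epsilon\rangle$ is thus a positive multiple of $\iint f(x)\overline{f(y)}\,\mathcal K(x,y)$, with
$$\mathcal K(x,y)=\frac{1}{|x-\vartheta y|^2}\int_{S^{D-1}}d\hat n\ \eta(\hat n)\,\overline{\eta(\vartheta I\hat n)}.$$

This kernel is smooth. If it were positive semidefinite, so would be its restriction to the $(x^1,x^2)$ plane. There, write $\zeta=x^1+ix^2$ and $\zeta'=y^1+iy^2$. Then $x-\vartheta y$ is the complex number $d=\zeta+\bar\zeta'$, and $\vartheta I$ multiplies $\hat n^1+i\hat n^2$ by $\bar d/d$. Up to a positive constant,
$$\mathcal K=\frac{1}{d\bar d}\Big(\frac d{\bar d}\Big)^2=\frac{\zeta+\bar\zeta'}{(\bar\zeta+\zeta')^3}.$$

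A smooth positive semidefinite kernel obeys the Cauchy–Schwarz inequality $|\partial_\zeta\mathcal K|^2\le\mathcal K\,\partial_\zeta\partial_{\bar\zeta'}\mathcal K$ on the diagonal. Here $\partial_\zeta\partial_{\bar\zeta'}\mathcal K=0$ while $\partial_\zeta\mathcal K\neq0$. This contradiction completes the proof of Theorem 3. $\square$

## 5 Discussion and Outlook

The dimension of a homogeneous network is a free parameter as long as its correlators are formal. It becomes an integer once the input neurons are sampled independently and the output has finite variance. Training the later layers cannot change this, since Theorem 1 covers every covariant function of the input layer.

Neither independence nor finite variance can be dropped.

- **Heavy tails.** Take null neurons $\Theta=r(1,\omega)$, with intensity $r^{D-1}dr\,d\omega$ and random signs, and put $\varphi(J)=\sum_iw_iJ(\Theta_i)$. For any $0<\Delta<D/2$, the integral over $r$ gives
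$$\langle e^{i\varphi(J)}\rangle=\exp\Big(-C\int_{S^D}|J|^\alpha\Big),\qquad \alpha=\frac{D}{D-\Delta}.$$
This is a covariant $\alpha$-stable field, with finite moments of all orders below $\alpha$. Since $\alpha\to2$ as $\Delta\to D/2$, no lower moment can replace the variance in Theorem 1.
- **Correlated neurons.** Take the layer to be a randomly Lorentz-transformed cocompact lattice $\Gamma\subset G$, each neuron being a frame. A Laplace eigenvalue $\Delta(D-\Delta)$ of $\Gamma\backslash\mathbb H$ with $0<\Delta<D/2$ then gives a covariant field of finite variance, as in [14]. Arbitrarily small positive eigenvalues occur on cyclic covers of manifolds with positive first Betti number [15], so $0<\Delta<1$ is possible.

Freivogel and Kleban [16] obtained continuously varying dimensions by exponentiating the number of Poisson disks covering a point. Their correlators require a neutrality condition. Theorem 1 shows that an individual operator of non-integer dimension cannot be a covariant, finite-variance function of the disks.

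Two questions remain open. We have excluded reflection positivity only for $\Delta=1$. For $D\ge5$ there are higher integers below $D/2$, where Theorem 2 allows nonlinear fields, and we do not know whether one of them can be unitary. We have also treated only scalars, and the spinning networks of [2] should be examined in the same way.

## Appendix A: The Spectrum on an Orbit

The $K$-invariant vectors of $L^2(G/H)$ are the $H$-invariant functions on $\mathbb H$ that are square integrable modulo $H$. On them $\mathcal C=-\nabla^2$.

**Translations.** Use upper half-space coordinates $(x,e^s)$, and write a function as $e^{Ds/2}f$. Then $f\in L^2(ds\,d^{D-j}x)$, and
$$\mathcal C=\frac{D^2}4-\partial_s^2-e^{2s}\partial_x^2 .$$
The quadratic form of $\mathcal C-D^2/4$ is at least $\|\partial_sf\|^2$, which is positive for $f\ne0$. This proves Lemma 1(a).

**Spacelike spans.** The $H$-invariant functions depend only on the projection $y\in E\cong\mathbb R^c$ of $p$. The measure is proportional to $(1+y^2)^{(D-c)/2}d^cy$. From $\nabla^2y_a=(D+1)y_a$ and $\nabla y_a\cdot\nabla y_b=\delta_{ab}+y_ay_b$ we get
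$$\nabla^2=\partial_y^2+\mathcal E(\mathcal E+D),\qquad \mathcal E=y\cdot\partial_y .$$

Decompose into homogeneous harmonic polynomials $Y_\ell(y)$, with $\ell=0,1$ if $c=1$. Put $|y|=\sinh r$ and absorb the square root of the radial density $\sinh^{c-1}r\,\cosh^{D+1-c}r$. Each sector becomes a Schrödinger operator whose potential tends to $D^2/4$ as $r\to\infty$. Since $y=0$ is a smooth point of the original operator, the spectrum below $D^2/4$ in each sector consists of eigenvalues.

Write an eigenvalue in $[0,D^2/4]$ as $s(D-s)$, with $0\le s\le D/2$. The equation is
$$\partial_y^2f+(\mathcal E+s)(\mathcal E+D-s)f=0 .$$
Eigenfunctions are smooth, and the power series at $y=0$ gives
$$f=Y_\ell(y)\ {}_2F_1\Big(\frac{s+\ell}2,\frac{D-s+\ell}2;\ \ell+\frac c2;\ -y^2\Big).$$

At infinity the radial measure is $|y|^{D-1}d|y|$. For $s=D/2$ the two solutions behave as $|y|^{-D/2}$ and $|y|^{-D/2}\log|y|$, so no non-zero solution is square integrable. For $s<D/2$ the leading term $|y|^{-s}$ is not square integrable, and its coefficient is
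$$\frac{\Gamma(\ell+\frac c2)\,\Gamma(\frac D2-s)}{\Gamma(\frac{D-s+\ell}2)\,\Gamma(\frac{\ell+c-s}2)} .$$
This vanishes only when $s=c+\ell+2j$ for an integer $j\ge0$, which proves Lemma 1(b). If $s=1$, then $c=1$ and $\ell=j=0$, and $f=(1+y^2)^{-(D-1)/2}$.

**Tensor parameters.** Theorem 1 and Corollary 3 remain true if the $\Theta_a$ are arbitrary Lorentz tensors. The orbits are still locally closed [11]. Only orbits with an invariant measure contribute, so the stabilizer $H$ is unimodular. It has finitely many components, and its identity component is $L\ltimes R$ with $L$ reductive and $R$ unipotent.

If $R\ne1$, then up to conjugacy $R$ is a translation group $\mathbb R^j$, and $L$ acts on $\mathbb R^D$ by similarities. Unimodularity forces all scale factors to be one, so $L$ is compact.

If $R=1$, then a conjugate of $L$ is stable under transposition [17]. It is the product of a compact group with the exponential of an $m$-dimensional space of boosts, and these boosts generate $SO_0(m,1)$.

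In either case $H$ contains a cocompact copy of $\mathbb R^j$ or of $SO_0(m,1)$. So $L^2(G/H)$ is trivial or embeds in a space covered by Lemma 1, and the first assertion of Proposition 2 follows as before.

## Appendix B: Decay of the Neurons

We prove (5). With $a=\tanh t$ we have $\Theta\cdot X=(\hat n\cdot\omega-a)\cosh t$. Therefore
$$\Phi_\Theta(J)=(\cosh t)^{-\Delta}\int_{-1}^1ds\ \sigma(s-a)\,(1-s^2)^{D/2-1}\,\bar J(s),$$
where $\bar J(s)$ is the integral of $J(1,\,s\hat n+\sqrt{1-s^2}\,e)$ over unit vectors $e\perp\hat n$. This integral is even in $\sqrt{1-s^2}$, so $\bar J$ is smooth on $[-1,1]$. Each of its derivatives is bounded by finitely many derivatives of $J$, uniformly in $\hat n$. There are three cases.

- **$\Delta<D/2$.** The integral is $\pm\partial_a^{\Delta-1}\big[(1-a^2)^{D/2-1}\bar J(a)\big]$, which is $O\big((1-a^2)^{D/2-\Delta}\big)$. Since $1-a^2=\cosh^{-2}t$, this gives $(\cosh t)^{\Delta-D}$.
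- **$\Delta>D/2$, $D$ even.** The same expression is bounded, because $(1-a^2)^{D/2-1}$ is a polynomial. This gives $(\cosh t)^{-\Delta}$.
- **$\Delta>D/2$, $D$ odd.** The function $h(s)=(1-s^2)^{(D-1)/2}\bar J(s)$ is smooth on $[-1,1]$. For $|a|<1$ the principal value of $\int_{-1}^1ds/\big((s-a)\sqrt{1-s^2}\big)$ is zero. The integral is therefore
$$\pm\,\partial_a^{\Delta-1}\int_{-1}^1\frac{h(s)-h(a)}{s-a}\,\frac{ds}{\sqrt{1-s^2}},$$
which is bounded. This again gives $(\cosh t)^{-\Delta}$.
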